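# A characterization of the price of drift in bandit data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much regret a two-armed bandit algorithm must incur if the ordinary difference of sample means is to obey a CLT when the arms share a drifting baseline. Without drift, UCB1 has such a CLT in every gap regime, at regret $O(\sqrt{T\log T})$. Under Hölder drift of order $s\ge0$, the CLT is attainable exactly when (1) the worst-case regret may be $\omega(T^{1/2+1/(4+4s)})$, or, at constant gaps, (2) the regret may be $\omega((\log T)^{1+1/(1+2s)})$. Even analytic drift costs $\sqrt T\log T$. The lower bounds hold for all algorithms, including those that are told the drift. One algorithm that is not told the drift matches both bounds. Below a second sharp rate, $T^{1/2+1/(6+4s)}$, Simpson's paradox is unavoidable.

*Key words:* multi-armed bandit, sample adaptivity, CLT, time trend, regret lower bound, Simpson's paradox

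## 1 Introduction

Data from a bandit experiment are often reduced to one count, one mean and one variance per arm, and then analyzed as if they were i.i.d. For UCB this practice has an asymptotic justification. Its pull counts are stable in the sense of Lai and Wei (1982), so its sample means are asymptotically normal (Kalvit and Zeevi 2021, Khamaru and Zhang 2024, Han et al. 2024). Chen and Lu (2025) prove a joint CLT for the counts and the means of two arms. It holds in every gap regime and for a wide range of exploration functions $f$, with typical regret $O(f(T)\sqrt T)$.

Subsequent work finds that normality is cheap. Stability is incompatible with $O(\sqrt T)$ regret (Chen and Lu 2026, Halder et al. 2026), and the standardized bias can vanish slowly (Wang et al. 2026). However, logarithmic factors in the regret suffice, even against corruption of total size below $\sqrt T$ (Halder et al. 2026).

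Apart from that small corruption budget, these results assume stationary rewards. Time trends are a standard objection to adaptive trials, because they confound the pooled comparison (Villar et al. 2018, Proschan and Evans 2020). The usual remedy is to change the estimator or model the trend (Karrison et al. 2003, Zhang et al. 2020, Qin and Russo 2022, Simchi-Levi et al. 2023). Sahu and Wells (2026) consider a different target, the current effect. We know of no result that determines what a change of algorithm alone can achieve.

In this work we settle that question for two arms. The answer shows how far the sample-mean CLT of Chen and Lu (2025) can be extended to a drifting baseline, even if UCB is replaced by any other algorithm.

**The problem (informal).** In round $t$, arm $i$ has mean reward $\mu_i+m(t/T)$. The drift $m$ is common to both arms, so the gap $\Delta=\mu_1-\mu_2$ never changes. Call an algorithm *calibrated* if the textbook two-sample statistic for $\Delta$ is asymptotically standard normal, uniformly over gaps and over a class of drifts. We seek the least regret of a calibrated algorithm on that class.

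### 1.1 Contributions

Theorems 3.1 and 3.2 establish the following rates.

| Drift | Worst-case regret | Constant-gap regret |
|---|---|---|
| Bounded ($s=0$) | $T^{3/4}$ | $(\log T)^2$ |
| Lipschitz ($s=1$) | $T^{5/8}$ | $(\log T)^{4/3}$ |
| Hölder of order $s$ | $T^{1/2+1/(4+4s)}$ | $(\log T)^{1+1/(1+2s)}$ |
| Analytic | $\sqrt T\log T$ | $\log T\,(\log\log T)^2$ |

Every entry is a lower bound for all calibrated algorithms. In each row, one algorithm attains both entries up to an arbitrarily slowly diverging factor. In the first three rows that factor is also necessary. If calibration is not required, regrets $O(\sqrt T)$ and $O(\log T)$ remain attainable in every row.

**The drift that a CLT can tolerate.** Let $f(T)\to\infty$. At regret $O(f(T)\sqrt T)$, calibration against Hölder drift of size $\delta$ is possible if and only if $\delta=o(f(T)^{2+2s}/\sqrt T)$ (Corollary 4.1).

**Simpson's paradox.** Testing which arm is better is cheaper than estimating the gap. Its rate is $T^{1/2+1/(6+4s)}$, which is $T^{2/3}$ for bounded drift and $T^{3/5}$ for Lipschitz drift. Below this rate, every algorithm has an instance on which the worse arm appears better by arbitrarily many standard errors, with probability at least $1/4-o(1)$ (Theorem 4.2).

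### 1.2 Technical overview

The joint CLT of Chen and Lu describes adaptivity in the *number* of pulls. Drift exposes adaptivity in their *timing*.

**Early pulls as a debt.** Suppose the worse arm receives $k$ pulls before it can be recognized, and $n$ pulls in total. An evenly spread sample of size $n$ would reach $k$ pulls only after a fraction $\epsilon=k/n$ of the horizon. The arm is therefore overrepresented in an initial window of length of order $\epsilon T$, whatever is done later.

A nonnegative drift concentrated on this window cannot be offset elsewhere. In the Hölder class its height can be of order $\delta\epsilon^s$. It then shifts the comparison by order $\delta\epsilon^{1+s}$, against a standard error of $n^{-1/2}$. Calibration thus requires
$$\delta\,(k/n)^{1+s}\sqrt n\to0 .$$
Worst-case regret $R$ forces $k\asymp T^2/R^2$ on an instance with $n\asymp T$. At a constant gap, $k\asymp\log T$ and $n\asymp R$. These two choices give the two columns.

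An algorithm might try to cancel the shift with optional-stopping bias. We exclude this by averaging over a prior on the means, a device used in sequential analysis by Woodroofe (1992), and then comparing Gaussian tails.

**Repaying the debt.** Our algorithm runs a sequential pilot and fixes the trailing arm's sampling rate once. It then adjusts that rate over a short window, so that the pilot's excess is cancelled exactly against low-degree polynomials. Balancing polynomial trends is a classical idea for fixed designs (Cox 1951). Here the imbalance has already occurred, and sampling probabilities must stay nonnegative. Markov's polynomial inequality determines a sufficient window length.

**Additional notation.** Limits are taken as $T\to\infty$, and dependence on $T$ is often suppressed. We write $x=\omega(y)$ if $x/y\to\infty$, and $x=\Omega(y)$ if $\liminf x/y>0$. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. Constants $c,C$, and those implicit in $\asymp$, depend only on the smoothness order and on $\underline\sigma,C_0$ below.

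**Organization of the paper.** Section 2 gives the model and the algorithm. Section 3 states the matching bounds, and Section 4 draws consequences. The appendices contain the proofs.

## 2 Preliminary

**The MAB model.** The horizon $T$ is known. In round $t$, a possibly randomized algorithm chooses $A_t\in\{1,2\}$ from the past and observes
$$Y_t=\mu_{A_t}+m_t+\xi_{A_t,t},\qquad m_t=m(t/T).$$

**Assumption 2.1 (The bandit environment).**

1. The gap satisfies $|\Delta|\le1$.
2. The $\xi_{i,t}$ are independent, and identically distributed for each arm. They are centered and 1-sub-Gaussian, with variance $\sigma_i^2\ge\underline\sigma^2$ for a fixed $\underline\sigma\in(0,1]$.
3. The drift belongs to one of the following classes, where $T^{-1/2}\le\delta\le1$.
   - $\mathcal M_0(\delta)$ consists of all functions $m:[0,1]\to[-\delta,\delta]$.
   - For $s>0$ and $r=\lceil s\rceil-1$, the class $\mathcal M_s(\delta)$ consists of those $m\in\mathcal M_0(\delta)$ with $|m^{(r)}(x)-m^{(r)}(y)|\le\delta|x-y|^{s-r}$.
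   - $\mathcal M_\infty$ consists of the real functions on $[0,1]$ that extend analytically to $\{|z|<2\}$ with modulus at most 1.

Let $N_{i,t}$ count the pulls of arm $i$ through round $t$, and put $N_i=N_{i,T}$. The regret is $|\Delta|$ times the expected number of pulls of the worse arm. Let $\mathcal R_T$ be its supremum over all instances with drift in the given class. Let $\mathcal R_T(\gamma)$ be the supremum over those with $|\Delta|\ge\gamma$.

Let $\bar\mu_i$ and $\hat\sigma_i^2$ be the empirical mean and variance of arm $i$'s rewards. Define
$$\widehat{\rm se}^2=\frac{\hat\sigma_1^2}{N_1}+\frac{\hat\sigma_2^2}{N_2},\qquad W=\frac{\bar\mu_1-\bar\mu_2-\Delta}{\widehat{\rm se}},\qquad W^0=\frac{\bar\mu_1-\bar\mu_2}{\widehat{\rm se}},$$
with both statistics set to 0 when undefined. An algorithm is **calibrated** on a class if $\sup_z|\mathbb P(W\le z)-\Phi(z)|\to0$ uniformly over its instances.

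**The pilot-and-repay algorithm.** The algorithm uses the following schedule, which can be found by linear programming.

**Lemma 2.1 (Repayment).** *Let $\tau,d\ge1$ be integers, let $q\in(0,1/2]$, and put $H=\lceil20d^2\tau/q\rceil$. Set $p_t=1/2$ for $t\le2\tau$. There exist $p_t\in[0,2q]$ for $2\tau<t\le H$ such that*
$$\sum_{t\le H}(p_t-q)P(t)=0\quad\text{for every polynomial }P\text{ of degree at most }d.$$
*Moreover, $\sum_{t\le H}|p_t-q|\le22d^2\tau$.*

**Algorithm 1.** The inputs are a slack $g$, an inflation function $\varphi$ and a degree function $d$. Put $\nu(k)=gk\varphi(k)$, and let $\bar k$ solve $\nu(\bar k)=T/2$. Put $h=\sqrt{g\bar k}$ and $L(k)=\min\{h,10\sqrt{k\log T}\}$.

1. Play pairs of rounds, pulling both arms in uniformly random order in each pair. Let $D_k$ be arm 1's total reward minus arm 2's after $k$ pairs. Stop at the first $k<\bar k$ with $|D_k|\ge L(k)$, or at $\lceil\bar k\rceil$ if there is none. Call the number of pairs $\tau$.
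2. If $\tau<\bar k$, let $J$ be the trailing arm, $n=\nu(\tau)$ and $q=n/T$. Take $(p_t)_{t\le H}$ from Lemma 2.1 with degree $d(\tau)$, and set $p_t=q$ for $t>H$. Otherwise set $J=2$, $n=T/2$ and $p_t=q=1/2$ for all $t$.
3. In each round $t>2\tau$, independently pull $J$ with probability $p_t$, and the other arm otherwise.

**Assumption 2.2 (The inputs).** The function $\varphi$ is continuous and nondecreasing on $[1,\infty)$, with $\varphi(1)=1$ and $\varphi(k)/k^2$ nonincreasing. The positive integers $d(k)$ satisfy $d(k)^2\le C_0\varphi(k)$. The slack satisfies $21C_0\le g\le T/2$.

When $\tau<\bar k$, these conditions give
$$H/T\le21d(\tau)^2\tau/n\le21C_0/g\le1,\tag{1}$$
so the schedule fits in the horizon. In both cases of Step 2,
$$\tau\le2n/g,\qquad\sum_{t\le T}p_t=n,\qquad\sum_{t\le T}|p_t-q|\le Cn/g.\tag{2}$$

## 3 Main Result

We attach the following quantities to each class.

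| Class | $R_T^\star$ | $\varphi^\star(k)$ | $d^\star(k)$ |
|---|---|---|---|
| $\mathcal M_s(\delta)$ | $\sqrt T\,(\delta^2T)^{1/(4+4s)}$ | $(1\vee\delta^2k)^{1/(1+2s)}$ | $\lfloor s\rfloor+1$ |
| $\mathcal M_\infty$ | $\sqrt T\log T$ | $\log^2(ek)$ | $\lceil\log(ek)\rceil$ |

Also put
$$R_T^\star(\gamma)=\frac{\log T}{\gamma}\;\varphi^\star\!\left(\frac{\log T}{\gamma^2}\right).$$
This is the rate of Lai and Robbins (1985), multiplied by an inflation factor.

**Theorem 3.1 (Lower bound).** *Every algorithm calibrated on $\mathcal M_s(\delta)$ satisfies the following.*

1. *"Worst case": if $\delta^2T\to\infty$, then $\mathcal R_T=\omega(R_T^\star)$.*
2. *"Large gap": if $\delta$ is constant and $T^{-1/8}\le\gamma\le1/4$, then $\mathcal R_T(\gamma)=\omega(R_T^\star(\gamma))$.*

*Every algorithm calibrated on $\mathcal M_\infty$ has $\mathcal R_T=\Omega(R_T^\star)$ and, for the same range of $\gamma$, $\mathcal R_T(\gamma)=\Omega(R_T^\star(\gamma))$.*

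**Theorem 3.2 (Matching algorithm).** *For any of these classes, run Algorithm 1 with $\varphi^\star$, $d^\star$ and any $g\to\infty$ allowed by Assumption 2.2. The algorithm is calibrated, and*
$$\mathcal R_T\le Cg\,R_T^\star,\qquad\mathcal R_T(\gamma)\le Cg\,R_T^\star(\gamma)\quad\text{for all }\gamma\in(0,1].$$

**Remark 3.1 (Knowing the drift does not help).** The lower bound uses Gaussian noise and one drift for each horizon and regret level. That drift may be announced to the algorithm. In the Hölder classes it is monotone, and for $s=0$ it is a single step. The proof also applies when $\widehat{\rm se}$ uses the true noise variances.

**Remark 3.2 (What the price buys).** A common baseline does not itself obstruct learning (cf. Krishnamurthy et al. 2018). With $\varphi\equiv d\equiv1$ and constant $g$, Lemma B.2 gives regret $O(\sqrt T)$ and $O(\log T/|\Delta|)$ under any bounded drift. The price is also specific to the pooled means. An analyst who knows the design and the time stamps could discard the pilot and the repayment window.

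## 4 Implications

### 4.1 The drift that a CLT can tolerate

**Corollary 4.1.** *Let $f(T)\to\infty$. An algorithm calibrated on $\mathcal M_s(\delta)$ with $\mathcal R_T=O(f(T)\sqrt T)$ exists if and only if $\delta=o(f(T)^{2+2s}/\sqrt T)$.*

*Proof.* The condition says that $R_T^\star=o(f(T)\sqrt T)$. If it holds, apply Theorem 3.2 with slowly growing $g$. If it fails, then along a subsequence $f(T)\sqrt T=O(R_T^\star)$ and $\delta^2T\to\infty$. The proof of Theorem 3.1 applies along that subsequence. ∎

At the regret of UCB1, the tolerance is therefore $(\log T)^{1+s}/\sqrt T$. This exceeds the smallest possible standard error by only a logarithmic factor.

### 4.2 Simpson's paradox

Call an algorithm **sign-valid** if the usual one-sided tests keep their level. That is, for every $z>0$,
$$\limsup_{T}\ \sup_{\Delta\ge0}\ \mathbb P(W^0<-z)\le\bar\Phi(z),$$
and the same holds with the arms exchanged. The supremum ranges over all instances with $\Delta\ge0$. Calibration implies sign-validity.

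**Theorem 4.2.** *Consider $\mathcal M_s(\delta)$ with $\delta^2T\to\infty$, and put $R_T^{\rm sign}=\sqrt T(\delta^2T)^{1/(6+4s)}$.*

1. *There is $c>0$ such that every algorithm with $\mathcal R_T\le cR_T^{\rm sign}$ satisfies, for every $z>0$,*
$$\liminf_T\ \sup_{\Delta\ne0}\ \mathbb P\big(\operatorname{sign}(\Delta)\,W^0<-z\big)\ge\tfrac14 .$$
*The same holds on $\mathcal M_\infty$ if $\mathcal R_T\le c\sqrt T\log T$.*
2. *Algorithm 1 with $\varphi(k)=(1\vee\delta^2k)^{1/(2+2s)}$, degree $d^\star$ and $g\to\infty$ is sign-valid, and $\mathcal R_T\le CgR_T^{\rm sign}$.*

In particular, no algorithm that retains the regret of UCB1 under analytic drift can be made safe by raising the critical value to a larger constant.

## 5 Conclusion

With stationary rewards, logarithmic factors in the regret buy normal sample means. With a drifting baseline the cost is larger, and it is determined by how strongly a drift can concentrate on the first rounds. We have characterized this cost for Hölder drift, and up to an arbitrarily slowly diverging factor for analytic drift.

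Two questions remain open. One is the exact logarithmic factor at intermediate gaps (Remark A.1). The other is the dependence on the number of arms.

## A Proof of the Lower Bounds

### A.1 Helper lemmas

Throughout this appendix the noise is standard normal. We use the standard change-of-measure facts (see Garivier et al. 2019). For two instances with the same drift, the laws $\mathbb P,\mathbb P'$ of the history up to a bounded stopping time $\varsigma$ satisfy
$${\rm KL}(\mathbb P,\mathbb P')=\tfrac12\sum_i\mathbb E[N_{i,\varsigma}](\mu_i-\mu_i')^2 .$$
For an event $F$ determined by that history,
$$|\mathbb P(F)-\mathbb P'(F)|\le\sqrt{{\rm KL}/2},\qquad\mathbb P(F)\log\frac1{\mathbb P'(F)}\le{\rm KL}+\log2.\tag{3}$$

**Lemma A.1 (Bumps).** *For $\epsilon\in(0,1/2]$, the class contains a drift with $0\le m\le1$ such that*
$$m\ge a(\epsilon)\ \text{ on }[0,\epsilon],\qquad\frac1T\sum_{t\le T}m_t\le\kappa\,a(\epsilon)\,\epsilon .$$
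*For $\mathcal M_s(\delta)$, one can take $a(\epsilon)=\delta\epsilon^s/\lceil s\rceil!$ and $\kappa=2^{s+1}$. For $\mathcal M_\infty$, one can take $a(\epsilon)=e^{-7/\sqrt\epsilon}/7$ and $\kappa=56$.*

Consider sequences $\gamma$, $n$ and integers $k$ with
$$0<\gamma\le\tfrac14,\qquad k\le n\le T/2,\qquad k\to\infty,\qquad n\gamma^2\to\infty.\tag{4}$$
Put $\epsilon=k/(4\kappa n)$ and $a=a(\epsilon)$, and fix the drift of Lemma A.1. Define
$$B=ak/\sqrt n,\qquad w=\gamma^{1/2}n^{-1/4},\qquad\mathcal E=\{N_{2,\lfloor\epsilon T\rfloor}\ge k,\ N_2\le n\}.$$
Then $w=o(\gamma)$ and $w\sqrt n\to\infty$.

Let $Q$ be the law of the experiment when the $\mu_i$ are drawn independently from $\mathcal N(\mu_i^0,w^2)$, with $\mu^0=(0,-2\gamma)$. With $Q$-probability tending to one,
$$\gamma\le\Delta\le3\gamma,\qquad|\mu_1|,|\mu_2|\le3\gamma.\tag{5}$$

**Lemma A.2 (Forced early pulls).** *Suppose $\mathcal R_T(\gamma)\le n\gamma/8$. After relabeling the arms if necessary, $\liminf Q(\mathcal E)\ge1/4$ in each of two cases:*

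- *(a) $k\le1/(300\gamma^2)$ and $n\le T/(8\kappa)$;*
- *(b) $k\le\log T/(80\gamma^2)$ and $n/\epsilon\le T^{4/5}$.*

**Lemma A.3 (No cancellation).** *Suppose $\liminf Q(\mathcal E)\ge1/4$, and fix $z>0$.*

1. *If $B\ge B_0$ for a constant $B_0>0$, then $\liminf Q(W<-z)\ge\frac14\bar\Phi(z-B_0/4)$.*
2. *If $\kappa a\epsilon\ge3\gamma$, then $\liminf Q(W^0<-z)\ge1/4$.*

### A.2 Proof of Theorem 3.1 and Theorem 4.2(1)

By (5), calibration implies $Q(W<-z)\to\bar\Phi(z)$. Since $\bar\Phi(z-B_0/4)/\bar\Phi(z)\to\infty$ as $z\to\infty$, the conclusion of Lemma A.3(1) contradicts calibration. All the arguments below apply along subsequences.

**Worst case.** Suppose $\mathcal R_T\le R$, where $R/\sqrt T\to\infty$ and $R=o(T)$. Choose
$$n=T/(8\kappa),\qquad\gamma=8R/n,\qquad k=\lfloor1/(300\gamma^2)\rfloor .$$
Then (4) and the hypotheses of Lemma A.2(a) hold for large $T$. Moreover,
$$\gamma\asymp R/T,\qquad\epsilon\asymp T/R^2,\qquad B\asymp a\epsilon\sqrt T .$$

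For $\mathcal M_s(\delta)$, take $R=MR_T^\star$ with any constant $M$. Then
$$B\asymp\delta\sqrt T\,(T/R^2)^{1+s}=M^{-2-2s},$$
so calibration fails. This proves Theorem 3.1(1).

Next take $R=MR_T^{\rm sign}$. Then
$$a\epsilon/\gamma\asymp\delta T^{2+s}/R^{3+2s}=M^{-3-2s}.$$
For small $M$, Lemma A.3(2) applies. Together with (5), this proves Theorem 4.2(1) for $\mathcal M_s(\delta)$.

For $\mathcal M_\infty$, take $R=M\sqrt T\log T$. Then $\epsilon^{-1/2}\le CM\log T$, so $a\ge T^{-1/4}/7$ for small $M$. Hence $B\to\infty$ and $a\epsilon/\gamma\to\infty$. Both parts of Lemma A.3 apply, which proves both worst-case claims for this class.

**Large gap.** Put $\ell=\gamma^{-2}\log T$, so that $\ell\to\infty$ and $\ell\le T^{1/4}\log T$. Suppose $\mathcal R_T(\gamma)\le MR_T^\star(\gamma)$ for a constant $M$. Choose
$$n=8M\ell\varphi^\star(\ell),\qquad k=\lfloor\ell/80\rfloor .$$
Since $\varphi^\star(\ell)\to\infty$ and $\varphi^\star(\ell)\le C\ell$, condition (4) holds and $n/\epsilon=O(\ell^3)=o(T^{4/5})$. So Lemma A.2(b) applies. Here
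$$\epsilon\asymp\frac1{M\varphi^\star(\ell)},\qquad B\asymp a\sqrt{\epsilon\ell}.$$

For $\mathcal M_s(\delta)$, we get $B\asymp\delta\epsilon^{s+1/2}\sqrt\ell\asymp M^{-s-1/2}$, so calibration fails for every $M$. For $\mathcal M_\infty$ and small $M$, we get $a\ge c\ell^{-1/4}$ and $B\to\infty$, so calibration fails again. ∎

**Remark A.1.** The last argument also works with $\ell=\gamma^{-2}$, $k=\lfloor\ell/300\rfloor$ and case (a), provided $\gamma\to0$ and $\ell\varphi^\star(\ell)=o(T)$. It gives the large-gap bound with $\log T$ replaced by 1. Theorem 3.2 is therefore sharp up to logarithms at intermediate gaps as well.

### A.3 Proof of Lemma A.3

Let $\bar m_i$ be the average of $m_t$ over the pulls of arm $i$, and put $X_i=\bar\mu_i-\bar m_i$. Define
$$u^2=\frac1{N_1}+\frac1{N_2},\qquad b=\frac{\bar m_2-\bar m_1}{u},\qquad Z=\frac{(X_2-\mu_2)-(X_1-\mu_1)}{u}.$$
Then $-W=(Z+b)\,u/\widehat{\rm se}$. All estimates below are on $\mathcal E$. On this event $N_1\ge T/2\ge N_2\ge k$, and $\widehat{\rm se}>0$ almost surely.

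**Step 1: the shift.** Lemma A.1 gives $\bar m_2\ge ak/N_2$ and
$$\bar m_1\le2\kappa a\epsilon=\frac{ak}{2n}\le\frac{\bar m_2}2 .$$
Since $N_2^{-1/2}\le u\le\sqrt2\,N_2^{-1/2}$, it follows that
$$ub\ge\frac{\bar m_2}{2}\ge2\kappa a\epsilon,\qquad b\ge\frac B3\sqrt{\frac n{N_2}}\ge\frac B3.\tag{6}$$
Under the hypothesis of part 2, $B=4\kappa a\epsilon\sqrt n\ge12\gamma\sqrt n\to\infty$. So $B$ is bounded away from zero in both parts, and (6) gives
$$\frac1{w\sqrt{N_2}}\le\frac{3b}{Bw\sqrt n}=o(b).\tag{7}$$

**Step 2: the noise.** The action probabilities given the past do not involve $\mu$. Hence, given the full history, the $\mu_i$ are independent normals. Their variances are $(N_i+w^{-2})^{-1}$, and their means $\tilde\mu_i$ satisfy
$$N_i(X_i-\tilde\mu_i)=w^{-2}(\tilde\mu_i-\mu_i^0).$$
By Jensen's inequality, $\mathbb E_Q(\tilde\mu_i-\mu_i^0)^2\le w^2$. So $X_i-\tilde\mu_i=O_p(1)/(wN_i)$.

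We can therefore write $Z=\zeta+\rho G$, where $G$ is standard normal and independent of the history, and
$$\zeta=\frac{O_p(1)}{w\sqrt{N_2}},\qquad\rho^2=u^{-2}\sum_i\frac1{N_i+w^{-2}} .$$
Here $0\le1-\rho\le\min\{1,(N_2w^2)^{-1}\}\le(w\sqrt{N_2})^{-1}$. By (7), $Z=G+o_p(b)$.

**Step 3: the standard error.** The noises of one arm, listed in order of pulls, form an initial segment of an i.i.d. standard normal sequence. Since $N_i\ge k\to\infty$, the strong law shows that their mean square is $1+o_p(1)$. The triangle inequality and $0\le m\le1$ then give
$$\hat\sigma_i\le1+o_p(1)+\sqrt{\bar m_i}.$$
By (6), $\sqrt{\bar m_i}\le\sqrt{2ub}$. This is $o(b)$, because $u\le\sqrt{2/k}$ and $b$ is bounded away from zero. Thus $\widehat{\rm se}/u\le1+o_p(b)$.

**Step 4: the tails.** Steps 2 and 3 give
$$Z+b-z\,\widehat{\rm se}/u\ \ge\ G-z+b\,(1-o_p(1)).$$
In part 1 we have $b\ge B_0/3$. So $W<-z$ holds on $\mathcal E\cap\{G>z-B_0/4\}$, apart from an event of vanishing probability. Since $G$ is independent of $\mathcal E$, part 1 follows.

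In part 2, (5) and (6) give $\Delta/u\le b/2$. Also $-W^0=(Z+b-\Delta/u)\,u/\widehat{\rm se}$. The same inequality holds for this numerator with $b/2$ in place of $b$. Since $b\ge B/3\to\infty$, part 2 follows. ∎

### A.4 Proof of other lemmas

**Proof of Lemma A.1.** For $\mathcal M_s(\delta)$, take $m(x)=\delta(2\epsilon-x)_+^s/\lceil s\rceil!$, where $y_+^0=\mathbf 1\{y>0\}$. It belongs to the class because $y_+^\alpha$ is $\alpha$-Hölder with constant 1 for $0<\alpha\le1$. It is at least $a(\epsilon)$ on $[0,\epsilon]$, is at most $2^sa(\epsilon)$, and vanishes from $2\epsilon$ on. The claims follow.

For $\mathcal M_\infty$, put $j=\lfloor\epsilon^{-1/2}\rfloor$ and use the Jackson kernel
$$P(\sin^2\theta)=\left(\frac{\sin j\theta}{j\sin\theta}\right)^4,\qquad0\le\theta\le\pi/2 .$$
Equivalently, $P(x)=(U_{j-1}(\sqrt{1-x})/j)^4$, where $U_{j-1}$ is the Chebyshev polynomial of the second kind. This is a polynomial in $x$.

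On $[0,1]$ we have $0\le P(x)\le\min\{1,(j^2x)^{-2}\}$. The envelope is nonincreasing, so $T^{-1}\sum_tP(t/T)\le2/j^2\le8\epsilon$. If $x\le\epsilon\le j^{-2}$, then $j\theta\le\pi/2$, and so $P(x)\ge(2/\pi)^4>1/7$.

The recurrence $U_{i+1}(y)=2yU_i(y)-U_{i-1}(y)$ gives $|U_i(y)|\le(2|y|+1)^i$. Hence $|P(z)|\le5^{4j}\le e^{7/\sqrt\epsilon}$ for $|z|\le2$. The drift $m=e^{-7/\sqrt\epsilon}P$ has all the required properties. ∎

**Proof of Lemma A.2.** Fix $\mu$ satisfying (5). The regret bound gives $\mathbb E_\mu N_2\le n/8$, so $\mathbb P_\mu(N_2>n)\le1/8$. It remains to show, uniformly in such $\mu$, that
$$\mathbb P_\mu(N_{2,\lfloor\epsilon T\rfloor}\ge k)\ge3/8-o(1).$$

*Case (a).* Here $\epsilon T\ge2k$. Under means $(0,0)$ and the same drift, some arm receives at least $k$ of the first $2k$ pulls with probability at least $1/2$. Label it arm 2. Over these rounds, the divergence between means $\mu$ and $(0,0)$ is at most $9k\gamma^2\le0.03$. By (3), the probability changes by less than $1/8$.

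*Case (b).* Put $t_0=\lfloor\epsilon T\rfloor$ and $F=\{N_{2,t_0}<k\}$. Let $\mathbb P'$ have means $(\mu_1,\mu_1+\gamma)$. On $F$, arm 1 is pulled at least $t_0-k\ge nT^{1/5}/2$ times, for large $T$. The regret bound gives $\mathbb E'N_1\le n/8$, so $\mathbb P'(F)\le T^{-1/5}$.

Stop at round $t_0$ or at the $k$th pull of arm 2, whichever comes first. The stopped history determines $F$, and its divergence is at most $k(4\gamma)^2/2\le(\log T)/10$. By (3), $\mathbb P_\mu(F)\le1/2+o(1)$. ∎

## B Proof of the Upper Bounds

### B.1 Helper lemmas

We consider Algorithm 1 under Assumptions 2.1 and 2.2. Limit statements hold along every sequence of instances, and hence uniformly. Put
$$k_0=\min\{\bar k,\ h/|\Delta|,\ \Delta^{-2}\log T\}\ge1 .$$

**Lemma B.1 (The pilot).** *We have $\mathbb E\tau^3\le Ck_0^3$. The probability that $\tau<\bar k$ and $J$ is the strictly better arm is at most $e^{-h|\Delta|/3}+1/T$. With probability at least $1-24/g-2/T$, both of the following hold:*

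- *$\tau\ge k_0/2$;*
- *if $\tau<\bar k$, then $|\Delta|\ge1/(2\sqrt\tau)$.*

**Lemma B.2 (Regret).** *The regret is at most*
$$Cg\min\left\{\sqrt{T\varphi(\bar k)},\ \frac{\log T}{|\Delta|}\,\varphi\!\left(\frac{\log T}{\Delta^2}\right)\right\}.$$

Write $p_{J,t}=p_t$ and $q_J=q$, and give the other arm the complementary probabilities. Define the residual imbalance
$$\Gamma=\sum_{t\le T}(p_{1,t}-q_1)\,m_t .$$
It is zero unless $\tau<\bar k$.

**Lemma B.3 (Expansion).** *If $g\to\infty$, then*
$$\bar\mu_1-\bar\mu_2-\Delta=\widehat{\rm se}\cdot G_T+\Gamma\left(\frac1{N_1}+\frac1{N_2}\right),\qquad G_T\xrightarrow{d}\mathcal N(0,1).$$
*With probability tending to one, $\min_iN_i\ge n/2$ and $\widehat{\rm se}\ge\underline\sigma/(2\sqrt n)$.*

### B.2 Proof of Theorem 3.2 and Theorem 4.2(2)

**Regret.** The second bound of Lemma B.2 is decreasing in $|\Delta|$, which gives the claim on $\mathcal R_T(\gamma)$.

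If $\varphi(k)=(1\vee\delta^2k)^\beta$, then $\bar k\varphi(\bar k)\le T$ implies $\varphi(\bar k)\le(\delta^2T)^{\beta/(1+\beta)}$. The choices $\beta=1/(1+2s)$ and $\beta=1/(2+2s)$ give $R_T^\star$ and $R_T^{\rm sign}$, respectively. For $\mathcal M_\infty$, use $\varphi^\star(\bar k)\le\log^2(eT)$.

**Calibration.** By Lemma B.3, it suffices to show that $\Gamma/\sqrt n\to0$. Suppose $\tau<\bar k$. By Lemma 2.1, subtracting a polynomial of degree at most $d=d(\tau)$ from $m$ leaves $\Gamma$ unchanged.

In $\mathcal M_s(\delta)$, the Taylor polynomial at 0 of degree $\lceil s\rceil-1$ has error at most $\delta x^s$. For $s=0$, use the zero polynomial. Lemma 2.1 and (1) give
$$|\Gamma|\le22d^2\tau\,\delta\,(H/T)^s\le C\delta\tau(\tau/n)^s.\tag{8}$$
With $n=g\tau\varphi^\star(\tau)$, this yields
$$|\Gamma|/\sqrt n\le C\delta\sqrt\tau\,\big(g\varphi^\star(\tau)\big)^{-s-1/2}\le Cg^{-1/2}.$$

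In $\mathcal M_\infty$, the $j$th Taylor coefficient at 0 has modulus at most $2^{-j}$. For large $g$, (1) gives $H/T\le1/2$. On $[0,1/2]$, the Taylor polynomial of degree $d$ has error at most $4^{-d}\le1/\tau$. Hence
$$|\Gamma|/\sqrt n\le22d^2/\sqrt{g\tau}\le Cg^{-1/2}.$$

**Sign-validity.** Let $\varphi(k)=(1\vee\delta^2k)^{1/(2+2s)}$. When $\tau<\bar k$, (8) gives
$$|\Gamma|/n\le C\delta\big(g\varphi(\tau)\big)^{-1-s}\le C/(g\sqrt\tau).$$
By Lemmas B.1 and B.3, $|\Gamma|(1/N_1+1/N_2)\le|\Delta|$ with probability tending to one. On that event, $W^0\ge G_T$ if $\Delta\ge0$, and $W^0\le G_T$ if $\Delta\le0$. ∎

### B.3 Proof of Lemma B.3

Put $\bar m=T^{-1}\sum_tm_t$, $\tilde m_t=m_t-\bar m$ and $v=T^{-1}\sum_t\tilde m_t^2$. Let $I_{i,t}=\mathbf 1\{A_t=i\}$ and $n_i=q_iT\ge n$. Define
$$e_{i,t}=(I_{i,t}-p_{i,t})\tilde m_t+I_{i,t}\xi_{i,t},\qquad S_i=\sum_{t\le2\tau}e_{i,t},\qquad U_i=\sum_{t>2\tau}e_{i,t}.$$
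Since $\sum_t\tilde m_t=0$ and $\sum_t(p_{i,t}-q_i)=0$,
$$N_i(\bar\mu_i-\mu_i-\bar m)=S_i+U_i+(-1)^{i-1}\Gamma.\tag{9}$$

**The pilot is negligible.** The sum $S_i$ is a martingale over pairs, with bounded increment variances, stopped at $\tau$. So $\mathbb ES_i^2\le C\mathbb E\tau\le Ck_0$. Similarly,
$$\mathbb E\sum_{t\le2\tau}I_{i,t}(\tilde m_t+\xi_{i,t})^2\le Ck_0 .$$
By (2) and Lemma B.1, $n\ge gk_0/4$ with probability tending to one. Thus $S_i=o_p(\sqrt n)$, and the pilot's sum of squares is $o_p(n)$.

**The remaining rounds.** Condition on the pilot. The later rounds are then independent, and $n\ge g\to\infty$. The count $N_i$ has mean $n_i$ and variance at most $n_i$, so $N_i/n_i\xrightarrow{p}1$. Also $U_i=O_p(\sqrt{n_i})$.

The centered sum $U_1/n_1-U_2/n_2$ has variance
$$\sum_{t>2\tau}\left[p_{1,t}p_{2,t}\tilde m_t^2\left(\frac1{n_1}+\frac1{n_2}\right)^2+\frac{p_{1,t}\sigma_1^2}{n_1^2}+\frac{p_{2,t}\sigma_2^2}{n_2^2}\right].$$
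By (2), replacing $p_{i,t}$ with $q_i$ and summing over all $t\le T$ changes this by $O(1/(gn))$. Since $1/n_1+1/n_2=1/(Tq_1q_2)$, the result of the replacement is
$$V=\frac{\sigma_1^2+v}{n_1}+\frac{\sigma_2^2+v}{n_2}\ \ge\ \frac{\underline\sigma^2}{n}.$$
We have $\mathbb E|e_{i,t}|^3\le Cp_{i,t}$, so the third absolute moments of the summands total at most $C/n^2$. The Berry–Esseen theorem shows that $(U_1/n_1-U_2/n_2)/\sqrt V$ is within $Cg^{-1/2}$ of $\mathcal N(0,1)$ in Kolmogorov distance. This holds for every outcome of the pilot, and hence unconditionally.

**The standard error.** Given the pilot, $\sum_{t>2\tau}I_{i,t}(\tilde m_t+\xi_{i,t})^2$ has mean $n_i(\sigma_i^2+v)+O(n/g)$ and variance at most $Cn_i$. By (2), $|\Gamma|\le Cn/g$, so (9) gives $\bar\mu_i-\mu_i-\bar m=o_p(1)$. Therefore $\hat\sigma_i^2=\sigma_i^2+v+o_p(1)$, and $\widehat{\rm se}^2/V\xrightarrow{p}1$.

Set $G_T=[(S_1+U_1)/N_1-(S_2+U_2)/N_2]/\widehat{\rm se}$, which is well defined with probability tending to one. The lemma follows from (9) and Slutsky's theorem. ∎

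### B.4 Proof of other lemmas

**Proof of Lemma 2.1.** Let $P$ have degree at most $d$, and put $\|P\|=\max_{[0,H]}|P|$. Markov's polynomial inequality states that $\|P'\|\le2d^2\|P\|/H$. So $|P|\ge\|P\|/2$ on a subinterval of $[0,H]$ of length $H/(4d^2)\ge5\tau/q$. This subinterval contains at least $5\tau/q-2\tau-2\ge3\tau/q$ integers larger than $2\tau$. Hence
$$\Big|\big(\tfrac12-q\big)\sum_{t\le2\tau}P(t)\Big|\le\tau\|P\|\le q\sum_{2\tau<t\le H}|P(t)| .$$
The map $(P(t))_{2\tau<t\le H}\mapsto-(\frac12-q)\sum_{t\le2\tau}P(t)$ is therefore a well-defined linear functional of norm at most $q$ on a subspace of $\ell^1$. By the Hahn–Banach theorem, it equals $\sum_tc_tP(t)$ for some $|c_t|\le q$. Put $p_t=q+c_t$. Then the required sums vanish, and $\sum_t|p_t-q|\le\tau+qH\le22d^2\tau$. ∎

**Proof of Lemma B.1.** Imagine the pilot continued for $\lceil\bar k\rceil$ pairs. Because the order in each pair is random, the increments of $D_k-k\Delta$ are independent, centered and sub-Gaussian with variance proxy 6.

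If $k_0=\bar k$, then $\tau\le2k_0$. Otherwise $|\Delta|\ge1/h$, because $h^2\ge\bar k$, and so $k_0\ge\Delta^{-2}$. For $k\ge400k_0$ we then have $L(k)\le k|\Delta|/2$, which gives
$$\mathbb P(\tau>k)\le e^{-k\Delta^2/48}\le e^{-k/(48k_0)}.$$
This proves the moment bound.

For the second claim, let $\Delta>0$. The process $e^{-\Delta D_k/3}$ is a supermartingale, so $D_k$ reaches $-h$ or below with probability at most $e^{-h\Delta/3}$. By a union bound, $D_k\le-10\sqrt{k\log T}$ for some $k$ with probability at most $1/T$.

Finally, Kolmogorov's inequality and a union bound show that $|D_k-k\Delta|\le L(k)/2$ for all $k<\bar k$, except with probability at most $24/g+2/T$. On this event, $\tau<\bar k$ implies $\tau|\Delta|\ge L(\tau)/2$. This gives $\tau\ge k_0/2$. Since $L(\tau)\ge\sqrt\tau$, it also gives $|\Delta|\ge1/(2\sqrt\tau)$. If $\tau\ge\bar k$, then $\tau\ge k_0$ by definition. ∎

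**Proof of Lemma B.2.** Given the pilot, arm $J$ has $n\le\nu(\tau)$ expected pulls. If $\tau\ge\bar k$, so does the other arm. By Lemma B.1, the expected number of pulls of the worse arm is at most
$$\mathbb E\nu(\tau)+Te^{-h|\Delta|/3}+1 .$$
The function $\nu$ is increasing and $\nu(k)/k^3$ is nonincreasing. Hence
$$\mathbb E\nu(\tau)\le\nu(k_0)\big(1+\mathbb E\tau^3/k_0^3\big)\le C\nu(k_0).$$
Since $\bar k\le h^2$, we have $k_0/\bar k\ge\min\{1,(h\Delta)^{-2}\}$. Therefore
$$Te^{-h|\Delta|/3}\le CT(k_0/\bar k)^3\le C\nu(k_0).$$
As $\nu(k_0)\ge1$, the regret is at most $C|\Delta|\nu(k_0)$.

The second bound of the lemma follows from $k_0\le\Delta^{-2}\log T$. For the first, use $|\Delta|k_0\le h$ and $k_0\le\bar k$:
$$|\Delta|\nu(k_0)\le hg\varphi(\bar k)=g\sqrt{T\varphi(\bar k)/2}.\qquad∎$$
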